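# ESTIMATION OF THE SMOOTHNESS OF ALMOST EVERY SIGNAL

Claude

*Autonomous unpublished manuscript*

The Sobolev smoothness of a signal in white noise of variance $1/n$ is usually considered impossible to estimate. We determine when it can be estimated, and how accurately. The main result concerns almost every signal, in the sense of prevalence, of the Sobolev space of each order $\beta$. A single estimator can achieve the error $\exp\{-\varepsilon_n n^{1/(2\beta+1)}\}$ at such signals if and only if $\sum\varepsilon_n/n<\infty$. The error of the marginal likelihood estimator at almost every signal has the exact upper envelope $(\beta+\frac12)\log\log n/\log n$. If uniformity is required, the best possible error is $\frac\beta2\log\log\log n/\log n$. We also characterize the stable models on which the smoothness is estimable and the alternatives against which it is testable. As an application, Lepski's logarithmic price for adaptation disappears at almost every signal.

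*AMS subject classification.* Primary 62G05; secondary 62C12, 62G10, 62G20, 28C20.

*Key words and phrases.* Empirical Bayes, hypothesis testing, prevalence, smoothness parameter, white noise model.

## 1 Introduction

We work in the Gaussian sequence model
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,\tag{1}$$
where the $\xi_i$ are independent standard normal variables, $\theta\in\ell_2$ is unknown and $n\to\infty$. Put
$$A_\theta(\beta)=\sum_{i=1}^\infty i^{2\beta}\theta_i^2,\qquad \Theta_\beta=\{\theta: A_\theta(\beta)<\infty\},\qquad \bar\beta(\theta)=\sup\{\beta\ge0:\theta\in\Theta_\beta\}.$$
The Sobolev space $\Theta_\beta$ is a Hilbert space with squared norm $A_\theta(\beta)$. The number $\bar\beta(\theta)$ is the smoothness of the signal $\theta$.

Adaptive estimators of $\theta$ perform as if its smoothness were known, but they do not report it. Belitser and Enikeeva (2005) asked what the data reveal about $\bar\beta(\theta)$ itself. They maximized the marginal likelihood over the smoothness of a Gaussian prior and showed that the maximizer is rarely too small. To bound it from above they introduced an additional Condition A on the signal.

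Knapik, Szabó, van der Vaart and van Zanten (2016) and Rousseau and Szabó (2017) later localized this maximizer and derived adaptive rates for $\theta$. Estimation of the smoothness has mainly been studied under self-similarity, which in our setting requires energy of exact order $N^{-2\beta}$ in each frequency band $[N,\rho N]$. The error is then $O(1/\log n)$. For this condition and its uses see Picard and Tribouley (2000), Giné and Nickl (2010), Bull (2012) and Szabó, van der Vaart and van Zanten (2015). No element of $\Theta_\beta$ is self-similar of order $\beta$ in this sense. Nickl and Szabó (2016) built confidence balls under a weaker condition.

Less is known without such assumptions. For densities, Dziedziul, Kucharska and Wolnik (2011) gave a statistic whose lower limit is the smoothness. Carpentier (2015) and Gutzeit (2019) found separation rates for testing membership in a ball of known radius.

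We study the smoothness itself, with no bound on the radius. Theorem 1 identifies the models on which it is consistently estimable, among those that are stable under smoother perturbations. One such model contains almost every element of every $\Theta_\beta$. Here "almost every" has the translation invariant meaning of Christensen (1972) and Hunt, Sauer and Yorke (1992). This notion was applied to regularity by Fraysse and Jaffard (2006) and to the risk of estimators of $\theta$ by Fraysse (2013).

It therefore makes sense to ask how accurately the smoothness of almost every signal can be estimated. Theorem 2 answers this for the marginal likelihood estimator. Theorem 3, our main result, answers it for arbitrary estimators: one can recover nearly $n^{1/(2\beta+1)}/\log n$ digits of the smoothness, and an integral test gives the exact boundary. Theorem 4 gives the exact rate and constant when the convergence must be uniform.

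Several ideas are borrowed. In Theorem 3 a fixed part of the signal plays the role of an adversary who jams a channel without seeing the sender's randomness. Random keys and list decoding are standard defences in coding theory; see Ahlswede (1978) and Langberg (2004). Our receiver has no key, so a key is passed from each frequency band to the next. Choosing the first unrefuted candidate is the enumeration method of Gold (1967). The lower bound at Lebesgue almost every parameter follows Rissanen (1984); cf. Barron and Hengartner (1998). Signals with long gaps are the usual counterexamples in this area, as in Bull and Nickl (2013). The criterion in Theorem 4 is that of smoothed analysis (Spielman and Teng (2004)).

Section 2 introduces the estimator and the notion of almost every signal. Section 3 contains the main results, and Section 4 the lemmas behind them. Testing is treated in Section 5 and adaptive estimation in Section 6. Three technical lemmas are placed in the Appendix.

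## 2 Empirical Bayes approach

Consider the prior under which the $\theta_i$ are independent $\mathcal N(0,i^{-(2\beta+1)})$ variables, $\beta>0$. It will be useful to compute the marginal likelihood as if the noise variance were $1/m$, for an integer $2\le m\le n$. Relative to pure noise, minus twice its logarithm is
$$Z_m(\beta)=\sum_{i=1}^\infty\Big\{\log\big(1+mi^{-(2\beta+1)}\big)-m\,s_i(\beta)X_i^2\Big\},\qquad s_i(\beta)=\frac{m}{m+i^{2\beta+1}}.\tag{2}$$
Let $\hat\beta_{m,n}$ be the smallest minimizer of $Z_m$ over $S_m=\{k/m:1\le k\le m^2\}$. Then $\hat\beta_n=\hat\beta_{n,n}$ is the statistic of Belitser and Enikeeva (2005), with the grid extended below $1/2$.

Write $D_m(\beta)=m^{1/(2\beta+1)}$. For $\beta$ in a fixed compact subset of $(0,\infty)$, taking logarithms shows that
$$D_m(\gamma)=O(D_m(\beta))\quad\text{implies}\quad\gamma\ge\beta-O(1/\log m).\tag{3}$$

Next we describe the smoothness scale by scale. Let $I_j=\{i:2^j\le i<2^{j+1}\}$, and for $N\ge2$ put
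$$\Delta_j(\theta)=\sum_{i\in I_j}\theta_i^2,\qquad T_\theta(N)=\sum_{i\ge N}\theta_i^2,\qquad b_\theta(N)=\frac{-\log T_\theta(N)}{2\log N}.$$
We have $T_\theta(N)\le A_\theta(\beta)N^{-2\beta}$. Conversely, if $T_\theta(N)=O(N^{-2\gamma})$, summation over the blocks $I_j$ gives $A_\theta(\beta)<\infty$ for $\beta<\gamma$. Hence
$$\bar\beta(\theta)=\liminf_{N\to\infty}b_\theta(N).\tag{4}$$
Let $\mathcal S=\{\theta:0<\bar\beta(\theta)<\infty\}$. For an integer-valued function $g$ with $g(N)\ge N$ define
$$\mathcal R_g=\Big\{\theta\in\mathcal S:\ \min_{N\le M\le g(N)}b_\theta(M)\to\bar\beta(\theta)\ \text{ as }N\to\infty\Big\}.$$
These signals display their roughness in every sufficiently high window $[N,g(N)]$. Each $\theta\in\mathcal S$ belongs to some $\mathcal R_g$.

A Borel set $G\subset\Theta_\beta$ is *prevalent* if there is a random element $W$ of $\Theta_\beta$, called a *probe*, such that
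$$\mathrm P\{v+W\in G\}=1\qquad\text{for every }v\in\Theta_\beta.$$
A property holds for *almost every* $\theta\in\Theta_\beta$ if it holds on a prevalent set. In finite dimensions this is the Lebesgue notion. Prevalent sets are dense, and a countable intersection of prevalent sets is prevalent (Christensen (1972); Hunt, Sauer and Yorke (1992)).

**Lemma 1.** *Let $\beta>0$. Almost every $\theta\in\Theta_\beta$ satisfies*
$$\Delta_j(\theta)\ge\frac{2^{-2j\beta}}{j\log^2j}\qquad\text{for all large }j.\tag{5}$$
*For such a signal $b_\theta(N)\to\bar\beta(\theta)=\beta$.*

*Proof.* For $i\in I_j$, $j\ge2$, let the $W_i$ be independent centered normal variables with variance $2\cdot2^{-j(2\beta+1)}/(j\log^2j)$. Set the other coordinates to zero. Then $\mathrm EA_W(\beta)<\infty$.

By Anderson's (1955) inequality, a shift cannot increase the centered Gaussian measure of a centered ball. So $v+W$ violates the inequality in (5) at level $j$ with probability at most $\mathrm P\{\chi^2_{2^j}\le2^{j-1}\}\le e^{-2^j/16}$, by Lemma 6. The Borel–Cantelli lemma gives (5). The last assertion follows from (4) and (5). □

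We say that events occur *with overwhelming probability* if their complements have probability $O(n^{-k})$ for every $k$. They then occur almost surely for all large $n$, however the observations for different $n$ are coupled. Consistency means convergence in probability at each fixed signal.

## 3 Main results

Call $\Theta\subset\mathcal S$ *stable* if $\theta+\eta\in\Theta$ whenever $\theta\in\Theta$ and $\bar\beta(\eta)>\bar\beta(\theta)$. Such a perturbation does not change the smoothness. Stability excludes models like $\{\theta:\theta_1=\bar\beta(\theta)\}$, in which the answer is stored in one coordinate. Each $\mathcal R_g$ is stable, because $|T_{\theta+\eta}^{1/2}-T_\theta^{1/2}|\le T_\eta^{1/2}$.

**Theorem 1.** *Let $\Theta\subset\mathcal S$ be stable, and suppose that $\bar\beta$ has no largest value on $\Theta$. The following are equivalent.*

1. *Some estimator of $\bar\beta(\theta)$ is consistent on $\Theta$.*
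2. *$\Theta\subset\mathcal R_g$ for some $g$.*
3. *For some sequence $\ell_n\to\infty$, the estimator $\min_{\ell_n\le m\le n}\hat\beta_{m,n}$ is consistent on $\Theta$.*

*Proof.* Clearly 3 implies 1.

Assume 2, and take $\ell_n\to\infty$ with $g(\ell_n)\le\log n$ for large $n$. Fix $\theta\in\Theta$ and $0<\beta<\bar\beta(\theta)<\gamma$. By Lemma 2 and a union bound over $m\ge\ell_n$, the minimum in 3 is at least $\beta-o(1)$ with probability tending to one. Let $N_n$ minimize $b_\theta$ on $[\ell_n,g(\ell_n)]$, and put $m_n=\lceil N_n^{2\gamma+1}\rceil$. Then $\ell_n\le m_n\le n$ for large $n$. Lemma 4 gives $\hat\beta_{m_n,n}\le\gamma+o(1)$ with probability tending to one. This proves 3.

Assume 1, and let $\tilde\beta_n$ be consistent. Choose $\zeta^k\in\Theta$ with $\bar\beta(\zeta^k)\uparrow\sup_\Theta\bar\beta$. Let $U_N$ be the finite set of sequences $u$ supported on $\{i<N\}$ with $u_i\in2^{-i}\mathbb Z$ and $\|u\|\le N$. By stability $\zeta^k+u\in\Theta$. So there is $n(N)\ge N$ such that
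$$\mathrm P_{\zeta^k+u}\big\{|\tilde\beta_{n(N)}-\bar\beta(\zeta^k)|\le1/N\big\}\ge1/2\qquad\text{for all }k\le N,\ u\in U_N.\tag{6}$$
Set $g(N)=2^{n(N)}$.

Suppose that $\theta\in\Theta\setminus\mathcal R_g$. By (4), there are $\gamma>\bar\beta(\theta)$ and an infinite set $\mathcal M$ such that $b_\theta\ge\gamma$ throughout $[N,g(N)]$ for $N\in\mathcal M$. Let $G$ be the union of these windows. The restriction of $\theta$ to $G$ has smoothness at least $\gamma$. Indeed, its tail from $M$ is at most $T_\theta(M')\le M^{-2\gamma}$, where $M'$ is the first index in $G$ with $M'\ge M$.

Define $\theta'_i=0$ on $G$. Off $G$, obtain $\theta_i'$ by rounding $\theta_i$ towards zero to $2^{-i}\mathbb Z$. Then $\bar\beta(\theta-\theta')\ge\gamma$. Fix $k$ with $\bar\beta(\zeta^k)>\bar\beta(\theta)$. By stability, $\theta^*=\theta'+\zeta^k$ belongs to $\Theta$, and its smoothness is $\bar\beta(\theta)$.

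For large $N\in\mathcal M$, the restriction $u$ of $\theta'$ to $\{i<N\}$ lies in $U_N$, and
$$n(N)\,\|\theta^*-\zeta^k-u\|^2\le n(N)\,T_\theta(g(N))\le n(N)\,2^{-n(N)\bar\beta(\theta)}\to0.$$
The total variation distance between two laws in (1) is at most $\sqrt n$ times the distance between their means. By (6), under $\theta^*$ the estimator is within $1/N$ of the wrong value $\bar\beta(\zeta^k)$ with probability at least $1/2-o(1)$. This contradicts consistency. □

The original statistic $\hat\beta_n$ corresponds exactly to the choice $g(N)=N$.

**Theorem 2.**

1. *Let $\theta\in\mathcal S$. Then $\hat\beta_n\to\bar\beta(\theta)$ in probability if and only if $b_\theta(N)$ converges.*
2. *For every $\beta>0$ and almost every $\theta\in\Theta_\beta$, almost surely*
$$\limsup_{n\to\infty}\frac{\log n}{\log\log n}\,\big|\hat\beta_n-\bar\beta(\theta)\big|=\beta+\frac12.$$

*Proof.* 1. If $b_\theta(N)$ converges, apply Lemma 2 for the lower bound. For the upper bound apply Lemma 4 with $m_n=n$ and $N_n=\lfloor D_n(\gamma)\rfloor$, for any $\gamma>\bar\beta(\theta)$.

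Otherwise $b_\theta(N)\ge\gamma>\bar\beta(\theta)$ for infinitely many $N$. Choose $0<\beta<\bar\beta(\theta)<\beta'$ so close together that $\eta=2(\beta'-\beta)$ satisfies $\beta'(1+\eta)\le\gamma$. For these $N$ and $n=\lceil N^{(1+\eta)(2\beta'+1)}\rceil$,
$$\sum_i\theta_i^2\min(n,i^{2\beta'+1})\le A_\theta(\beta)N^{1+\eta}+nN^{-2\gamma}\le(A_\theta(\beta)+2)D_n(\beta').$$
By Lemma 2 and (3), $\hat\beta_n\ge\beta'-o(1)$ with probability tending to one along this subsequence.

2. Let $\theta\in\Theta_\beta$ satisfy (5), and write $p=2\beta+1$. Fix $\delta>0$ and choose $j$ with $2^j\le(n/\log^{1+\delta}n)^{1/p}<2^{j+1}$. Then $n\Delta_j(\theta)/2^j\to\infty$. By Lemma 3, $D_n(\hat\beta_n)\ge2^j/3$ with overwhelming probability. Take logarithms and use Lemma 2 for the other side. With overwhelming probability,
$$-O\Big(\frac1{\log n}\Big)\le\hat\beta_n-\beta\le\frac p2\,(1+\delta+o(1))\,\frac{\log\log n}{\log n}.\tag{7}$$

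To see that the constant is attained, put $x_n=(n/\log n)^{1/p}$ and define $\beta_n>\beta$ by $D_n(\beta_n)=x_n$. Then $\beta_n-\beta\sim\frac p2\log\log n/\log n$. With the function $H_\theta$ of Lemma 7,
$$\sum_i\theta_i^2\min(n,i^{2\beta_n+1})\le n\sum_i\theta_i^2\min\big(1,(i/x_n)^p\big)\le x_nH_\theta(x_n)\log n.$$
Since $\int H_\theta(x)\,dx/x<\infty$, we have $\liminf_{x\to\infty}H_\theta(x)\log x=0$. Each large $x$ is within a factor 2 of some $x_n$. By Lemma 7, therefore, $H_\theta(x_n)\log n\le1$ for infinitely many $n$. For those $n$, Lemma 2 and (3) give $\hat\beta_n\ge\beta_n-O(1/\log n)$ with overwhelming probability. □

**Example 1.** Let $\theta_{N_k}=N_k^{-\beta}$ with $N_{k+1}\ge2N_k$, and let all other coordinates vanish. Then $\bar\beta(\theta)=\beta$. The estimator $\hat\beta_n$ is consistent if and only if $\log N_{k+1}/\log N_k\to1$.

*Remark 1.* Baire category gives the opposite picture. Suppose $\tilde\beta_n$ is consistent on a dense subset of $\Theta_{\beta'}$, and let $\beta<c<\beta'$. The closed sets $\{\theta:\mathrm P_\theta\{\tilde\beta_n<c\}\ge1/2\text{ for all }n\ge k\}$ miss a dense subset of $\Theta_\beta$. The set $\{\bar\beta\ge c\}$ is contained in a countable union of compact subsets of $\Theta_\beta$. So $\tilde\beta_n$ is consistent only on a meagre subset of $\Theta_\beta$.

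We now determine the best accuracy at almost every signal.

**Theorem 3.** *Let $(\varepsilon_n)$ be positive and nonincreasing, and put*
$$\delta_n(\beta)=\exp\big\{-\varepsilon_n\,n^{1/(2\beta+1)}\big\}.$$

1. *If $\sum_n\varepsilon_n/n<\infty$, there is an estimator $\beta_n^*$ with the following property. For every $\beta>0$ and almost every $\theta\in\Theta_\beta$, we have $|\beta^*_n-\bar\beta(\theta)|\le\delta_n(\beta)$ with overwhelming probability.*
2. *If $\sum_n\varepsilon_n/n=\infty$, then for every estimator $\tilde\beta_n$ and Lebesgue almost every $\beta>0$, the set*
$$\big\{\theta\in\Theta_\beta:\ \mathrm P_\theta\{|\tilde\beta_n-\bar\beta(\theta)|\le\delta_n(\beta)\}\to1\big\}$$
*is not prevalent.*

For example, $\varepsilon_n\asymp(\log n)^{-a}$ is attainable exactly when $a>1$. Some values of $\beta$ must be excepted in part 2, as a constant estimator shows.

*Proof of part 1.* **A tree of cells.** We have $\sum_j\varepsilon_{2^j}<\infty$. So there is a summable sequence $\alpha_j\ge j^{-2}$ with $\alpha_j/\varepsilon_{2^j}\to\infty$. Put
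$$q_j=\sum_{k=1}^j\lceil2^k\alpha_k\rceil,\qquad t_j=4(q_j2^{-j})^{1/2}.$$
The integers $q_j$ increase strictly, and
$$q_j\ge\max(j,2^j/j^2),\qquad \frac{q_j}{2^j\varepsilon_{2^j}}\to\infty,\qquad\sum_jt_j^2<\infty.\tag{8}$$

For $j\ge1$, divide $[0,j)\times[0,1)$ into half-open squares of side $2^{-q_j}$. These are the *cells of level $j$*, and there are $j4^{q_j}\le e^{2q_j}$ of them. The *children* of a cell are the cells of the next level inside it. Let $a(C)$ be the right endpoint of the projection of $C$ on the first axis. The first coordinate will represent the smoothness, and the second a random key.

By Lemma 8, we can assign to each cell $C$ of level $j$ a unit vector $u(C)$ supported on $I_j$ so that:

(U1) $|\langle u(C),u(C')\rangle|\le t_j$ for distinct cells of level $j$;

(U2) if $\Delta_j(v)\le1$, fewer than $2^j$ cells of level $j$ satisfy $|\langle v,u(C)\rangle|>t_j$.

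These vectors are fixed once and for all, and do not depend on $\beta$. Consider the following property of $\theta\in\Theta_\beta$.

**Condition B.** There are cells $C_{j_0}\supset C_{j_0+1}\supset\cdots$, with $C_j$ of level $j$ and meeting the line $\{\beta\}\times\mathbb R$, such that
$$\langle\theta,u(C_j)-u(C')\rangle\ge3t_j2^{-j\beta}$$
for all $j>j_0$ and all children $C'\ne C_j$ of $C_{j-1}$.

By Lemmas 1 and 5, almost every $\theta\in\Theta_\beta$ satisfies both (5) and Condition B.

**The estimator.** Put $\nu_j=(6q_j+2\log^2n)^{1/2}$. From any starting cell, descend the tree as follows. At a cell of level $j-1$, move to its child $C$ if
$$\langle X,u(C)-u(C')\rangle>2\nu_j/\sqrt n\quad\text{for all other children }C'.$$
Stop when there is no such child, or after $n$ steps. Let $J$ be the level of the final cell and $a$ its endpoint. *Accept* the starting cell if
$$|a-\hat\beta_n|\le(\log n)^{-1/2}\qquad\text{and}\qquad2^{J+1}>n^{1/(2a+1)}.\tag{9}$$
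List all cells in a fixed order. Let $\beta_n^*$ be the value $a$ obtained from the first accepted starting cell among the first $n$ in the list. If there is none, put $\beta^*_n=\hat\beta_n$.

**The starting cell of Condition B is accepted.** Fix $\theta\in\Theta_\beta$ satisfying (5) and Condition B, and write $p=2\beta+1$. Let $\Omega_n$ be the event that $|\hat\beta_n-\beta|\le\frac12(\log n)^{-1/2}$ and that $|\langle\xi,u(C)\rangle|\le\nu_j$ for every $j$ and every cell of level $j$. The second requirement fails with probability at most
$$\sum_j2e^{2q_j}e^{-\nu_j^2/2}\le2e^{-\log^2n}.$$
By (7), $\Omega_n$ has overwhelming probability. We argue on $\Omega_n$, for $n$ above a threshold depending on $\theta$.

The noise changes each difference in the descent rule by at most $2\nu_j/\sqrt n$. Hence *every step of every descent goes to the unique child maximizing $\langle\theta,u(\cdot)\rangle$.* In particular, the descent from $C_{j_0}$ follows the cells $C_j$.

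For $2^{jp}\le n$, (8) gives
$$n(3t_j2^{-j\beta})^2=144\,q_j\,n2^{-jp}\ge96q_j+\frac{48\,n^{1/p}}{(\log_2n)^2}>16\nu_j^2.$$
So this descent passes all such levels $j>j_0$. It ends with $2^{J+1}>n^{1/p}$ and $0\le a-\beta\le2^{-q_J}\le2n^{-1/p}$. Thus $C_{j_0}$ is accepted.

**An earlier accepted cell gives the same accuracy.** The selected starting cell belongs to the finite set $\mathcal C$ of cells listed no later than $C_{j_0}$. For $C\in\mathcal C$, consider the infinite noiseless descent that always moves to a child maximizing $\langle\theta,u(\cdot)\rangle$, with ties broken by the list. Its endpoints converge to a number $a_C$, which depends on $\theta$ but not on $n$. The actual descent from $C$ is an initial segment of the noiseless one. Therefore
$$|a-a_C|\le2^{-q_J}.\tag{10}$$

If $C$ is accepted, (9) gives $|a-\beta|\le2(\log n)^{-1/2}$, and then $2^{-q_J}\le2^{-J}\le2n^{-1/(p+1)}$. Hence $|a_C-\beta|\le3(\log n)^{-1/2}$. There are only finitely many numbers $a_C$, so for large $n$ this forces $a_C=\beta$.

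Now (10) reads $|\beta_n^*-\beta|\le2^{-q_J}$. This error is polynomially small, so (9) improves to $2^{J+1}>n^{1/p}/2$. Take $j$ with $n^{1/p}/8<2^j\le n^{1/p}/4$. Then $j\le J$, and by (8),
$$q_J\ge q_j\ge12\cdot2^j\varepsilon_{2^j}\ge\tfrac32\,\varepsilon_nn^{1/p}.$$
Since $\frac32\log2>1$, part 1 follows. □

*Proof of part 2.* **The exceptional values of $\beta$.** Let $\mathcal Q_n$ consist of the laws $\bigotimes_i\mathcal N(0,n^{-1}+\rho_i^2)$ with
$$\rho_i^2=l^{-2}\,i^{-(2b+1)}(i/N)^{1/2}\,\mathbf 1\{i\le N\},\qquad b\in S_n,\quad l,N\in\{1,\dots,n\}.\tag{11}$$
There are at most $n^4$ such laws. For each $Q\in\mathcal Q_n$ and $k\in\mathbb N$,
$$\int Q\{|\tilde\beta_n-\beta|\le e^{-k}\}\,d\beta\le2e^{-k}.$$
So the integrand exceeds $n^6e^{-k/2}$ on a set of Lebesgue measure at most $2n^{-6}e^{-k/2}$. These bounds are summable over $n$, $Q$ and $k$. Hence, for Lebesgue almost every $\beta$ and all large $n$,
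$$Q\{|\tilde\beta_n-\beta|\le e^{-k}\}\le n^6e^{-k/2}\qquad\text{for all }Q\in\mathcal Q_n,\ k\in\mathbb N.\tag{12}$$

Fix such a $\beta$ and suppose that the set in part 2 is prevalent. By Lemma 1, so is its intersection with $\{\bar\beta=\beta\}$. Let $W$ be a probe for this intersection. After conditioning on an event of positive probability, we may assume that $A_W(\beta)$ is bounded.

**Scales at which the probe is weak.** Put $p=2\beta+1$, $N_n=\lfloor n^{1/p}\rfloor$ and $h(x)=\mathrm EH_W(x)$. Lemma 7 and the substitution $x=t^{1/p}$ give $\sum_nh(N_n)/n<\infty$. Since $\sum\varepsilon_n/n=\infty$, along a subsequence we have
$$\big(h(N_n)+(\log n)^{-2}\big)/\varepsilon_n\to0.\tag{13}$$

We add a random signal that hides the probe at some of these scales. For large $n$ choose $b_n\in S_n\cap[\beta,\beta+1/n]$. Let $G^n$ have independent centered normal coordinates, with the variances (11) for $b=b_n$, $l=1$, $N=N_n$. Then
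$$\mathrm EA_{G^n}(\beta)\le\sum_{i\le N_n}(iN_n)^{-1/2}\le2.$$
The function $h_n(x)=\mathrm EH_{G^n}(x)$ satisfies $h_n(x)\le2(N_n/x)^{1/2}$. For fixed $x$ it also satisfies
$$h_n(x)\le\sum_{i\le N_n}(iN_n)^{-1/2}(x/i)^{2\beta}\to0\qquad(n\to\infty).$$

We can therefore select $n_1<n_2<\cdots$ from the subsequence (13) so that
$$\varepsilon_{n_l}\ge(\log n_l)^{-2},\qquad h(N_{n_l})\le\frac{\varepsilon_{n_l}}{l^3},\qquad h_{n_r}(N_{n_l})\le\frac{\varepsilon_{n_l}}{l^3}\quad(r\ne l).\tag{14}$$
Indeed, each new index must meet finitely many conditions. The first bound on $h_n$ handles $r<l$, and the second handles $r>l$.

Take the $G^{n_r}$ and $W$ independent, and put $\theta=W+\sum_rr^{-1}G^{n_r}$. The series converges in $\Theta_\beta$, almost surely and in mean square. Let $P_l$ be the marginal law of the data for $n=n_l$. By the definition of a probe, Fubini's theorem and dominated convergence,
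$$P_l\{|\tilde\beta_{n_l}-\beta|\le\delta_{n_l}(\beta)\}\to1.\tag{15}$$

**The information bound.** Write $n=n_l$, $N=N_{n_l}$ and $\theta'=\theta-l^{-1}G^{n_l}$. The $G^{n_r}$ are centered, so (14) gives $\mathrm EH_{\theta'}(N)\le3\varepsilon_n/l^3$.

Given $\theta'$, the data have a law $Q_l\in\mathcal Q_n$ shifted by $\theta'$, where $Q_l$ has the parameters $b_n,l,N$ in (11). Using $n^{2/n}\le3$ and $n\le(2N)^p$, we get
$$\rho_i^{-2}\le3l^2N\,i^{2\beta}(i/N)^{1/2}\quad(i\le N),\qquad n\le2^pN\,i^{2\beta}(N/i)^{2\beta}\quad(i>N).$$
By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(P_l\|Q_l)\le\frac12\sum_i\frac{\mathrm E(\theta_i')^2}{n^{-1}+\rho_i^2}\le2^pl^2N\,\mathrm EH_{\theta'}(N)=o(\varepsilon_nN).\tag{16}$$

Let $k=\lfloor\varepsilon_nN\rfloor$ and $F=\{|\tilde\beta_n-\beta|\le e^{-k}\}$. Then $P_l(F)\to1$ by (15), and $k/\log n\to\infty$ by (14). The data processing inequality and (12) give
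$$\mathrm{KL}(P_l\|Q_l)\ge P_l(F)\log\frac1{Q_l(F)}-\log2\ge\big(\tfrac12-o(1)\big)\varepsilon_nN.$$
This contradicts (16). □

*Remark 2.* Theorem 3 describes the information in the data and is not a practical proposal. The estimator searches exponentially many cells, and the sample size from which its bound holds depends on the signal. Also, a prevalent set need not have full measure under a prescribed prior, such as a Gaussian one. The next theorem measures the cost of removing the dependence on the signal.

Let $W^\beta$, $\beta>0$, be random elements of $\Theta_\beta$ with $\mathrm EA_{W^\beta}(\beta)\le1$. An adversary chooses $\beta$ and $v\in\Theta_\beta$, and the signal is $\theta=v+W^\beta$. Put
$$\lambda_n=\frac{\log\log\log n}{\log n}.$$
For a nondegenerate compact interval $\mathcal B\subset(0,\infty)$ and $R>0$, define
$$\mathcal E_n(c)=\sup_{\beta\in\mathcal B}\ \sup_{A_v(\beta)\le R}\mathrm P\big\{|\tilde\beta_n-\beta|>c\beta\lambda_n\big\},$$
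where the probability refers to both $W^\beta$ and the noise.

**Theorem 4.**

1. *There are Gaussian $W^\beta$ and an estimator such that $\mathcal E_n(c)\to0$ for all $c>1/2$, $\mathcal B$ and $R$. These $W^\beta$ satisfy $\bar\beta(v+W^\beta)=\beta$ almost surely for every $v\in\Theta_\beta$.*
2. *For every choice of the $W^\beta$, every estimator and every $0<c<1/2$,*
$$\limsup_{n\to\infty}\mathcal E_n(c)\ge\frac12-\frac2R.$$

*Proof.* 1. For $k\ge4$ let $i_k=\lceil\exp\exp(k/\log k)\rceil$. Put $W^\beta_{i_k}=i_k^{-\beta}z_k/(\sqrt k\log k)$, with independent standard normal $z_k$, and set the other coordinates to zero. Then $\mathrm EA_{W^\beta}(\beta)\le1/\log3<1$. The normal density is bounded by $1/2$, so for any $v$ and $y>0$,
$$\mathrm P\big\{|\theta_{i_k}|<y\,i_k^{-\beta}/(\sqrt k\log k)\big\}\le y.\tag{17}$$
Taking $y=k^{-2}$ and using the Borel–Cantelli lemma shows that $\bar\beta(\theta)=\beta$ almost surely.

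Let $\hat k$ be the largest $k$ with $|X_{i_k}|\ge kn^{-1/2}\log n$, and define
$$\tilde\beta_n=\frac{-\log|X_{i_{\hat k}}|-\frac14\log\hat k}{\log i_{\hat k}}.$$
If there is no largest such $k$, put $\tilde\beta_n=1$.

Let $K$ be the largest $k$ with $i_k^\beta\le\sqrt n$. All limits below are uniform in $\beta\in\mathcal B$ and $A_v(\beta)\le R$. For $k\in\{K-1,K\}$,
$$\log i_k\sim\frac{\log n}{2\beta},\qquad\log k\sim\log\log\log n,\qquad\log\frac{i_K}{i_{K-1}}\sim\frac{\log i_K}{\log K}.\tag{18}$$
By Gaussian tails, Markov's inequality and (17), the following hold with probability tending to one:

- $|\xi_{i_k}|\le\frac12k\log n$ for all $k$;
- $A_\theta(\beta)\le\log K$;
- $|\theta_{i_k}|\ge i_k^{-\beta}k^{-1/2}(\log k)^{-2}$ for $k=K-1,K$.

On this event no $k>K$ passes the threshold, because there $|\theta_{i_k}|\le(\log K/n)^{1/2}$. The index $K-1$ passes it, because
$$\sqrt n\,|\theta_{i_{K-1}}|\ge K^{-1}(i_K/i_{K-1})^\beta\ge2K\log n$$
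by (18). Hence $\hat k\in\{K-1,K\}$. At this index the noise is at most half of $|X_{i_{\hat k}}|$, so $2/3\le|X_{i_{\hat k}}/\theta_{i_{\hat k}}|\le2$. It follows that
$$-o(\log\hat k)\le-\log|X_{i_{\hat k}}|-\beta\log i_{\hat k}\le\big(\tfrac12+o(1)\big)\log\hat k.$$
Thus $|\tilde\beta_n-\beta|\le(\frac14+o(1))\log\hat k/\log i_{\hat k}=(\frac12+o(1))\beta\lambda_n$.

2. Let $\beta_0=\min\mathcal B$ and $c<c'<1/2$. Put
$$\delta=2c'\beta_0\lambda_n,\qquad\beta_1=\beta_0+\delta,\qquad N=n^{1/(2\beta_0)}.$$
Take $W^{\beta_0}$ and $W^{\beta_1}$ independent, and let $V$ be the restriction of $W^{\beta_0}$ to $\{i\le N\}$. Compare the signals
$$\theta^0=W^{\beta_1}+W^{\beta_0},\qquad\theta^1=V+W^{\beta_1}.$$
The first has parameter $\beta_0$ and $v=W^{\beta_1}$. The second has parameter $\beta_1$ and $v=V$.

Let $w_i=i^{2\beta_0}\mathrm E(W_i^{\beta_0})^2$, so that $\sum w_i\le1$. Then $n\mathrm E\|\theta^0-\theta^1\|^2\le\sum_{i>N}w_i\to0$. The total variation distance between the two laws of the data therefore tends to zero.

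We have $\mathrm EA_{W^{\beta_1}}(\beta_0)\le1$. Since $N^{2\delta}=(\log\log n)^{2c'}$,
$$\mathrm EA_V(\beta_1)=\sum_{i\le N}w_ii^{2\delta}\le e+(\log\log n)^{2c'}\omega(n),\qquad\omega(n)=\sum_{e^{1/(2\delta)}<i\le N}w_i.$$
Take $n_k=\lceil\exp\exp(k^\sigma)\rceil$ with $\sigma=1/(2c')>1$. The indices in the sum $\omega(n_k)$ satisfy $\log\log i=k^\sigma+O(\log\log k)$. So these ranges are disjoint for large $k$. Consequently $\sum_k\omega(n_k)<\infty$ and $\liminf k\,\omega(n_k)=0$. As $(\log\log n_k)^{2c'}\sim k$, we obtain $\mathrm EA_V(\beta_1)\le3$ along a subsequence.

Along it, condition on $v$ and apply Markov's inequality. The two error probabilities are at most $\mathcal E_n(c)+1/R$ and $\mathcal E_n(c)+3/R$. The intervals $\beta_0\pm c\beta_0\lambda_n$ and $\beta_1\pm c\beta_1\lambda_n$ are disjoint for large $n$. So the two error probabilities add up to at least $1-o(1)$, which proves the claim. □

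## 4 Auxiliary results

In Lemmas 2 and 3, $\mathcal B\subset(0,\infty)$ is a compact interval, and the constants $C,C_1,m_0$ depend only on $\mathcal B$. For $\beta\in\mathcal B$, let $\beta^-$ be the largest point of $S_m$ not exceeding $\beta$. For $m\ge m_0$ we have $D_m(\beta^-)\le2D_m(\beta)$. Comparison with an integral then gives
$$L(\beta^-):=\sum_i\log\big(1+mi^{-(2\beta^-+1)}\big)\le D_m(\beta^-)\int_0^\infty\log\big(1+x^{-(2\beta^-+1)}\big)dx\le C_1D_m(\beta).\tag{19}$$

The first lemma is a version of the known bounds on undersmoothing; cf. Theorem 1 of Belitser and Enikeeva (2005) and Rousseau and Szabó (2017). We need it for all $m\le n$.

**Lemma 2.** *Let $\theta\in\ell_2$, $\beta\in\mathcal B$ and $m_0\le m\le n$. With probability at least $1-4m^2e^{-\log^2m}$,*
$$D_m(\hat\beta_{m,n})\le C\Big(D_m(\beta)+\sum_i\theta_i^2\min(m,i^{2\beta+1})\Big).$$
*If $\theta\in\Theta_\beta$, then $\hat\beta_{m,n}\ge\beta-O(1/\log m)$ on this event.*

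*Proof.* Put $r=m/n\le1$. For $\gamma\in S_m$ write $s_i=s_i(\gamma)$. Up to a random term that does not depend on $\gamma$, we have $Z_m(\gamma)=B+V+Y$, where
$$B=m\sum(1-s_i)\theta_i^2,\qquad V=\sum\big(-\log(1-s_i)-rs_i\big),$$
$$Y=2\sqrt{mr}\sum(1-s_i)\theta_i\xi_i-r\sum s_i(\xi_i^2-1).$$
Since $s_i\ge1/2$ for $i\le D_m(\gamma)$,
$$D_m(\gamma)/16\le\tfrac12\sum s_i^2\le V\le L(\gamma).$$

The first term of $Y$ is centered normal with variance at most $4B$. Put $x=\log^2m$ and apply Lemma 6 to the second term. With probability at least $1-4e^{-x}$,
$$|Y|\le\sqrt{8Bx}+\sqrt{8Vx}+2x\le\tfrac12(B+V)+10x.$$
Take the union bound over $S_m$ and compare the minimizer with $\beta^-$. This gives
$$D_m(\hat\beta_{m,n})/16\le3(B+V)(\beta^-)+40x.$$
The first claim follows from (19), from $B(\beta^-)\le\sum\theta_i^2\min(m,i^{2\beta+1})$, and from $x\le D_m(\beta)$ for large $m$. The second follows from $\min(m,i^{2\beta+1})\le i^{2\beta}D_m(\beta)$ and (3). □

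A single block with enough energy prevents oversmoothing.

**Lemma 3.** *Let $m_0\le m\le n$, and let $2^{j+1}=D_m(\beta)$ for some $\beta\in\mathcal B$. If $m\Delta_j(\theta)\ge C2^j$, then*
$$\mathrm P_\theta\{D_m(\hat\beta_{m,n})\ge2^j/3\}\ge1-e^{-2^j}.$$

*Proof.* Let $\gamma\in S_m$ satisfy $D_m(\gamma)<2^j/3$. Then $s_i(\gamma)\le s_i(\beta^-)$ for all $i$. For $i\in I_j$ we have $s_i(\gamma)\le1/4$ and $s_i(\beta^-)\ge1/2$. By (2) and (19),
$$Z_m(\gamma)-Z_m(\beta^-)\ge\frac m4\sum_{i\in I_j}X_i^2-2C_12^j.$$
By Lemma 6, $\sum_{I_j}\xi_i^2\le5\cdot2^j$ with probability at least $1-e^{-2^j}$. On that event,
$$m\sum_{i\in I_j}X_i^2\ge\frac m2\Delta_j(\theta)-\sum_{i\in I_j}\xi_i^2\ge(C/2-5)2^j.$$
For $C>16C_1+10$, no such $\gamma$ is a minimizer. □

**Lemma 4.** *Let $\theta\in\mathcal S$ and $\gamma>\bar\beta=\bar\beta(\theta)$. Suppose that $N_n\to\infty$, $b_\theta(N_n)\to\bar\beta$, $m_n\le n$ and $\log m_n/\log N_n\to2\gamma+1$. Then $\hat\beta_{m_n,n}\le\gamma+o(1)$ with probability tending to one.*

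*Proof.* Write $N=N_n$. Among the levels $j\ge\lfloor\log_2N\rfloor$, choose one that maximizes $j^2\Delta_j(\theta)$. Since $\sum k^{-2}\le2$, relation (4) gives
$$N^{-2\bar\beta+o(1)}=T_\theta(N)\le2j^2\Delta_j(\theta)\le2^{-2j(\bar\beta-o(1))}.$$
Hence $2^j=N^{1+o(1)}$ and $\Delta_j(\theta)=N^{-2\bar\beta+o(1)}$. Therefore $m_n\Delta_j(\theta)/2^j\to\infty$. By Lemma 3, $D_{m_n}(\hat\beta_{m_n,n})\ge m_n^{1/(2\gamma+1)-o(1)}$ with probability tending to one. □

The last lemma of this section uses the cells and vectors from the proof of Theorem 3.

**Lemma 5.** *For every $\beta>0$, almost every $\theta\in\Theta_\beta$ satisfies Condition B.*

*Proof.* Fix the starting cell. The inequalities of Condition B up to a given level define a closed set of signals, and they determine the cells up to that level uniquely. So the set in question is a countable union of closed sets.

Let $\kappa$ be uniform on $[0,1)$. For $j>\beta$, let $C_j$ be the cell of level $j$ containing $(\beta,\kappa)$. Define
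$$W=\sum_{j>\beta}6t_j2^{-j\beta}u(C_j).$$
By (8), $A_W(\beta)\le36\cdot4^\beta\sum t_j^2<\infty$.

Fix $v\in\Theta_\beta$. For large $j$ we have $\Delta_j(v)\le2^{-2j\beta}$. Call a cell $C$ of level $j$ *spoiled* if $|\langle v,u(C)\rangle|>t_j2^{-j\beta}$. By (U2), fewer than $2^j$ cells of level $j$ are spoiled. They do not depend on $\kappa$. So $C_{j-1}$ has a spoiled child with probability at most $2^j2^{-q_{j-1}}$, which is summable by (8).

Almost surely, then, $C_{j-1}$ has no spoiled child for all large $j$. For such $j$ and any child $C'\ne C_j$ of $C_{j-1}$, property (U1) yields
$$\langle v+W,u(C_j)-u(C')\rangle\ge\big(6(1-t_j)-2\big)t_j2^{-j\beta}.$$
This is at least $3t_j2^{-j\beta}$ once $t_j\le1/6$. □

## 5 Goodness-of-fit testing

Fix $\beta_0>0$ and consider
$$H_0:\theta\in\Theta_{\beta_0}\qquad\text{against}\qquad H_1:\theta\in\Lambda,$$
where $\Lambda\subset\mathcal S$. Tests $\psi_n$ are consistent if $\mathrm E_\theta\psi_n\to0$ at each point of the hypothesis and $\mathrm E_\theta\psi_n\to1$ at each point of the alternative.

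Testability is known to be governed by separation with countable unions of closed sets; see Dembo and Peres (1994) and Ermakov (2017). Here that principle yields an explicit condition, and no stability assumption is needed.

**Theorem 5.** *Consistent tests exist if and only if there is a sequence $\omega_N\to\infty$ such that every $\theta\in\Lambda$ satisfies*
$$\sum_{i\le N}i^{2\beta_0}\theta_i^2\ge\omega_N\qquad\text{for all large }N.\tag{20}$$

*Proof.* Assume (20). Take $N=\lceil\log n\rceil$ and reject when $\sum_{i\le N}i^{2\beta_0}X_i^2\ge\omega_N/2$. We have $n^{-1}\sum_{i\le N}i^{2\beta_0}\xi_i^2\to0$ in probability. Consistency follows from the triangle inequality.

Conversely, let $\psi_n$ be consistent. The sets
$$K_k=\{\theta:A_\theta(1/k)\le k,\ \mathrm E_\theta\psi_n\ge1/2\text{ for all }n\ge k\}$$
increase, are compact in $\ell_2$, cover $\Lambda$ and miss $\Theta_{\beta_0}$. On $K_k$ the sums in (20) are continuous and increase to infinity. By Dini's theorem they do so uniformly. Choose $N_1<N_2<\cdots$ so that these sums are at least $k$ on $K_k$ for $N\ge N_k$. Put $\omega_N=k$ for $N_k\le N<N_{k+1}$. □

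By Lemma 1, the choice $\omega_N=\log N$ gives one test that is consistent on all of $\Theta_{\beta_0}$ and at almost every signal of every $\Theta_\beta$, $0<\beta<\beta_0$.

*Remark 3.* No gap in smoothness can replace (20). For any $\omega_N\to\infty$ and $0<\beta<\beta_0$, the signal in Example 1 violates (20) if $N_k$ grows fast enough. So $\Theta_{\beta_0}$ cannot be tested consistently against $\{\bar\beta=\beta\}$. Remark 12 of the preprint of Belitser and Enikeeva (2005) asserts that a gap above $1/2$ suffices, and this cannot hold as stated. The proof of their Lemma 6 passes from infinitely many $n$ to all large $n$, which is not valid for such signals.

## 6 Discussion: adaptive estimation

A bandwidth is a power of $n$ determined by $\beta$. Plugging in an estimate of $\beta$ gives the right bandwidth up to a constant only if the error is $O(1/\log n)$. The accuracies in Theorems 2 and 4 fall short of this, while that in Theorem 3 exceeds it.

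We illustrate the consequence with the functional $\Phi(\theta)=\sum_i\theta_i$, the sequence version of evaluation at a point. For $\beta>1/2$, its minimax mean squared error over a ball of $\Theta_\beta$ has order $n^{-r(\beta)}$, where $r(\beta)=1-1/(2\beta)$. Adaptation uniformly over balls costs a factor $(\log n)^{r(\beta)}$; see Lepski (1990) and Tsybakov (1998).

Take $\beta_n^*$ from Theorem 3 with $\varepsilon_n=(\log(n+1))^{-2}$, and put
$$\hat N=\big\lfloor n^{1/\max(2\beta_n^*,1)}\big\rfloor,\qquad\hat\Phi_n=\sum_{i\le\hat N}X_i.$$

**Theorem 6.**

1. *For every $\beta>1/2$ and almost every $\theta\in\Theta_\beta$,*
$$\mathrm E_\theta\big(\hat\Phi_n-\Phi(\theta)\big)^2\sim n^{-r(\beta)}.$$
2. *Let $1/2<\beta<\beta'$. If an estimator has mean squared error $O(n^{-r(\beta')})$ at each point of a dense subset of $\Theta_{\beta'}$, then it has mean squared error $O(n^{-r(\beta)})$ only on a meagre subset of $\Theta_\beta$.*

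Thus "almost every" in part 1 cannot be replaced by "every", for any estimator.

*Proof.* 1. Let $N=\lfloor n^{1/(2\beta)}\rfloor$ and $\Phi_N=\sum_{i\le N}X_i$. Its variance is $N/n\sim n^{-r(\beta)}$. Its squared bias is $o(N^{1-2\beta})=o(n^{-r(\beta)})$ by the Cauchy–Schwarz inequality.

By Theorem 3, $|\hat N-N|\le1$ with overwhelming probability. On this event $|\hat\Phi_n-\Phi_N|\le|X_N|+|X_{N+1}|$, which has second moment $O(1/n)$. In any case the difference is at most $\sum_{i\le n}|X_i|$, which has fourth moment $O(n^4)$. Hence $\mathrm E_\theta(\hat\Phi_n-\Phi_N)^2=O(1/n)$, and part 1 follows.

2. We use the two-point argument of Lepski (1990) and Brown and Low (1996). Write $r=r(\beta)$ and $r'=r(\beta')$, and let $R_n(\theta)$ be the risk of the estimator $\tilde\Phi_n$. It is lower semicontinuous on $\Theta_\beta$. So the sets $F_k=\{\theta:R_n(\theta)\le kn^{-r}\text{ for all }n\ge k\}$ are closed. We show that they have empty interior.

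Otherwise some $F_k$ has an interior point $\theta$ with $R_n(\theta)=O(n^{-r'})$. Let $N=\lceil(n/\log n)^{1/(2\beta)}\rceil$ and $w_i=\rho N^{-\beta-1/2}\mathbf 1\{i\le N\}$. Then
$$A_w(\beta)\le\rho^2,\qquad n\|w\|^2\le\rho^2\log n,\qquad\Phi(w)^2\sim\rho^2(\log n/n)^r.$$
Choose $\rho>0$ so small that $\theta+w\in F_k$ for all $n$ and $\rho^2<r'-r$.

The event $\{|\tilde\Phi_n-\Phi(\theta)|>\Phi(w)/2\}$ has $\mathrm P_\theta$-probability $O(n^{r-r'})$. The likelihood ratio of $\theta+w$ to $\theta$ has second moment $e^{n\|w\|^2}\le n^{\rho^2}$. By the Cauchy–Schwarz inequality, the $\mathrm P_{\theta+w}$-probability of the event also tends to zero. Therefore $R_n(\theta+w)\ge(1-o(1))\Phi(w)^2/4$, which contradicts $\theta+w\in F_k$. □

## 7 Appendix

The first result is Lemma 1 of Laurent and Massart (2000), extended to infinite sums by passing to the limit.

**Lemma 6.** *Let $0\le s_i\le1$, $\sum s_i<\infty$, $Y=\sum s_i(\xi_i^2-1)$ and $x>0$. Then*
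$$\mathrm P\{Y>2\|s\|\sqrt x+2x\}\le e^{-x},\qquad\mathrm P\{Y<-2\|s\|\sqrt x\}\le e^{-x}.$$

**Lemma 7.** *For $\beta>0$, $\theta\in\Theta_\beta$ and $x>0$, put*
$$H_\theta(x)=\sum_ii^{2\beta}\theta_i^2\min\big\{(i/x)^{1/2},(x/i)^{2\beta}\big\}.$$
*Then*
$$\int_0^\infty H_\theta(x)\frac{dx}x=\Big(2+\frac1{2\beta}\Big)A_\theta(\beta),$$
*and $H_\theta(y)\le2^{2\beta+1}H_\theta(x)$ whenever $1/2\le y/x\le2$.*

*Proof.* Both statements hold term by term. In the integral, the range $x\le i$ contributes $1/(2\beta)$ and the range $x>i$ contributes 2. □

**Lemma 8.** *Let $d,q,M$ be positive integers with $M\le e^{2q}$, and put $t=4\sqrt{q/d}$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^d$ such that:*

1. *$|\langle u_k,u_l\rangle|\le t$ for $k\ne l$;*
2. *for every $v$ with $\|v\|\le1$, fewer than $d$ indices $k$ satisfy $|\langle v,u_k\rangle|>t$.*

*Proof.* Choose all coordinates independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-dt^2/2}\le e^{-4}$.

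If the second property fails, there are $d$ distinct indices and a choice of signs such that $Y=\sum\pm u_k$ satisfies $\|Y\|\ge\langle v,Y\rangle>dt$. Fix the indices and the signs. The coordinates of $Y$ are independent and satisfy $\mathrm Ee^{sY_i}\le e^{s^2/2}$. With an independent standard normal $z$,
$$\mathrm Ee^{Y_i^2/4}=\mathrm Ee^{zY_i/\sqrt2}\le\mathrm Ee^{z^2/4}=\sqrt2.$$
Hence $\mathrm P\{\|Y\|>dt\}\le2^{d/2}e^{-4qd}$. There are at most $(2M)^d$ choices of indices and signs. So the second property fails with probability at most $(2\sqrt2\,e^{-2q})^d<1/2$. Both properties therefore hold with positive probability. □
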